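# On the worst-case complexity exponent of non-monotone line searches with expanding trial steps for convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the gradient method with the non-monotone Armijo rule of Zhang and Hager, with memory parameter η. Each line search starts from 1/β times the previous step, with no upper cap. The objective is convex with Lipschitz gradient, and the worst case is taken for a given Lipschitz constant and initial distance to a minimizer. Grapiglia and Sachs (Comput Optim Appl 68:555–577, 2017) stated a bound of O(ε⁻¹) iterations for this method. We show that this bound is false in general and that, in every fixed dimension n ≥ 3, the exponent of ε⁻¹ is exactly max{1, log β/log η}. We also prove that a dimension-free O(ε⁻¹) bound holds if and only if 2ρ(β−η) ≥ β(1−β), where ρ is the Armijo constant. For prescribed non-monotone terms with summable power-law decay, there is no polynomial bound. A simple safeguard restores O(ε⁻¹).

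**Keywords** Convex optimization · Non-monotone line search · Worst-case complexity · Lower bounds

## 1 Introduction

Non-monotone line searches allow the objective to increase so that longer steps can be accepted. Grippo et al. [7] compare the trial value with the largest of several recent function values. Zhang and Hager [13] compare it with a weighted mean, which for a constant parameter $\eta\in[0,1)$ is

$$C_k=\frac1{Q_k}\sum_{j=0}^k\eta^{k-j}f(x_j),\qquad Q_k=\sum_{j=0}^k\eta^j. \tag{1}$$

Sachs and Sachs [12] unified such rules by adding a term $\nu_k\ge0$ to the Armijo inequality.

A basic question is whether this freedom changes the order of the worst-case complexity. For non-convex objectives, the usual $\mathcal O(\epsilon^{-2})$ bound is preserved. Cartis et al. [3] proved this for the rule in [7], and Grapiglia and Sachs [5] proved it for summable $\{\nu_k\}$, with extensions in [6]. For convex objectives, Theorems 2 and 4 of [5] assert that $\mathcal O(\epsilon^{-1})$ iterations suffice to obtain $f(x_k)-f(x^*)\le\epsilon$, with a constant governed by $\|x_0-x^*\|$.

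The algorithm in [5] enlarges the trial step by a factor $1/\beta$ after every iteration. Expansion of this kind is common, because it lets a method exploit flat regions [4, 11]. With bounded steps, quasi-Fejér arguments keep the iterates bounded [2, 8]. With unbounded steps, the monotone test with Armijo constant $1/2$ does the same. Neither argument applies when expansion is combined with non-monotonicity.

In this paper we show that the combination changes the order of the complexity, and we determine by how much. Our results concern negative gradient directions and convex functions with Lipschitz gradient. For rule (1) with uncapped trial steps we prove the following.

- In each fixed dimension $n\ge3$, and for every Armijo constant $\rho\in(0,1)$, the complexity exponent is exactly
$$\max\Big\{1,\ \frac{\log\beta}{\log\eta}\Big\}.$$
For $\eta>\beta$, the lower bound uses a single function on $\mathbb R^3$ and a bounded set of starting points.
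- A dimension-free $\mathcal O(\epsilon^{-1})$ bound holds if and only if $2\rho(\beta-\eta)\ge\beta(1-\beta)$. Otherwise the dimension-free exponent lies between two explicit numbers larger than one.

For the values $\beta=\rho=0.5$ and $\eta=0.85$ used in [5], the exponent is about $4.265$ in fixed dimension and lies between $7.24$ and $8.54$ in $\ell^2$. The monotone method with the same $\beta$ and $\rho$ has exponent one. Thus Theorem 2 and the convex part of Theorem 4 in [5] do not hold as stated. The results of [5] for non-convex and gradient dominated functions are not affected.

Our examples have unbounded level sets. The iterates first move away from the starting region by over-relaxed projections onto half-spaces, as in the relaxation method [10] but with parameters above two. They are then held in a narrow valley. The examples are related in spirit to those of Bolte and Pauwels [1], which concern non-convergence of iterates. Recent lower bounds for gradient descent, such as [9], treat predetermined steps and do not cover line searches.

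Section 2 fixes the setting. Sections 3 and 4 give the upper and lower bounds, which are combined in Theorem 5. Section 5 treats prescribed summable terms and a safeguard, and Section 6 lists what remains open.

## 2 Preliminaries

Let $X$ be a real Hilbert space. The following method is Algorithm 1 of [5] with $d_k=-\nabla f(x_k)$.

**Algorithm 1.**

**Step 0** Choose $x_0\in X$, $\alpha_0>0$, $\beta,\rho\in(0,1)$ and $\nu_0\ge0$. Put $k=0$.

**Step 1** Put $g_k=\nabla f(x_k)$. Let $t_k$ be the first number $t$ in the list $\alpha_k,\beta\alpha_k,\beta^2\alpha_k,\dots$ for which
$$f(x_k-tg_k)\le f(x_k)-\rho t\|g_k\|^2+\nu_k. \tag{2}$$

**Step 2** Put $x_{k+1}=x_k-t_kg_k$ and $\alpha_{k+1}=t_k/\beta$. Choose $\nu_{k+1}\ge0$, increase $k$ by one and return to Step 1.

We use the following assumptions, in which $\eta\in[0,1)$ and $\delta=1-\eta$.

**A1** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

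**A2** $\nu_0=0$ and $0\le\nu_{k+1}\le\eta\,(f(x_k)+\nu_k-f(x_{k+1}))$ for all $k$.

**A2'** $\nu_k=C_k-f(x_k)$ for all $k$, with $C_k$ given by (1).

Assumption A2 describes Algorithm 2 of [5] with $\delta_{min}=\delta$. The Zhang–Hager rule A2' implies A2, because it gives $\nu_{k+1}=\eta(Q_k/Q_{k+1})(C_k-f(x_{k+1}))$. The case $\eta=0$ is the monotone method, and then we read $\log\beta/\log\eta$ as $0$.

**Definition 1** Let $N(\epsilon)$ be the first $k$ with $f(x_k)-f(x^*)\le\epsilon$. Fix $\alpha_0,\beta,\rho$ and the rule for $\nu_k$. The *complexity exponent* $p(X)$ is the infimum of the numbers $P$ with the following property: for all $L,R>0$ there is $C$ such that $N(\epsilon)\le C\epsilon^{-P}$ for all $\epsilon\in(0,1)$ and all pairs $(f,x_0)$ on $X$ satisfying A1.

**Remark 1** By [5, Theorem 3], $k$ iterations use between $k$ and $2k+\mathcal O(1)$ function evaluations. All our bounds therefore hold for evaluations as well.

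Throughout we normalize $f(x^*)=0$ and write
$$\Delta_k=f(x_k),\qquad D_k=\Delta_k+\nu_k,\qquad r_k=\|x_k-x^*\|,\qquad w_k=t_k\|g_k\|^2 .$$
Thus (2) gives $\Delta_{k+1}+\rho w_k\le D_k$, and A1 gives $\Delta_0\le LR^2/2$. The letters $c,C$ denote positive constants that do not depend on $\epsilon$ or on iteration indices. We write $a_j\asymp b_j$ when $cb_j\le a_j\le Cb_j$.

**Lemma 1** *Under A1, we have $t_k\ge\underline t:=\min\{\alpha_0,2\beta(1-\rho)/L\}$, $t_{k+1}\le t_k/\beta$, and*
$$\Delta_k\le\|g_k\|r_k,\qquad r_{k+1}^2\le r_k^2+t_k(w_k-2\Delta_k). \tag{3}$$
*If A2 also holds, then*
$$D_{k+1}\le\eta D_k+\delta\Delta_{k+1},\qquad \rho\delta w_k\le D_k-D_{k+1},\qquad \sum_{j\ge k}\nu_j\le \frac{D_k}\delta. \tag{4}$$

*Proof* By the descent lemma, every $t\le2(1-\rho)/L$ satisfies (2). The lower bound on $t_k$ follows by induction, and the upper bound is clear. Both parts of (3) follow from $\langle g_k,x_k-x^*\rangle\ge\Delta_k$.

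The first inequality in (4) restates A2. It gives $D_k-D_{k+1}\ge\delta(D_k-\Delta_{k+1})\ge\rho\delta w_k$. It also gives $\nu_{j+1}\le(\eta/\delta)(D_j-D_{j+1})$. Summing over $j\ge k$ and adding $\nu_k\le D_k$ proves the last inequality. □

The next lemma reduces the complexity analysis to a bound on the distance from $x^*$.

**Lemma 2** *Assume A1 and A2. Let $B\ge R$ be such that $r_k\le B$ whenever $D_k>\epsilon$. Then*
$$N(\epsilon)\le2\lceil B^2/(c_0\epsilon)\rceil,\qquad c_0=\delta\min\{1/L,\ \rho\underline t/4\}.$$

*Proof* Suppose that $D_{k+2}>\epsilon$. If $\Delta_{k+1}\le D_k/2$, then (4) and $D_k\le LR^2/2$ give
$$D_k-D_{k+1}\ge\delta D_k/2\ge\delta D_k^2/(LR^2).$$
Otherwise, (3) gives $w_{k+1}\ge\underline tD_k^2/(4B^2)$. In both cases $D_k-D_{k+2}\ge c_0D_k^2/B^2$, so $1/D_{k+2}\ge1/D_k+c_0/B^2$. Hence $D_{2m}>\epsilon$ implies $m<B^2/(c_0\epsilon)$. Since $\Delta_k\le D_k$, the claim follows. □

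**Remark 2** The proof of [5, Theorem 2] divides the second inequality of (3) by the step size. It then replaces the step size by its lower bound in the term $(r_k^2-r_{k+1}^2)/t_k$. This requires $r_{k+1}\le r_k$, which the line search does not guarantee.

## 3 Worst-case complexity analysis: upper bounds

Suppose that $\Delta_k$ is much smaller than $D_k$. Then $D_k$ decreases by a factor of about $\eta$ or better, while the step grows by at most $1/\beta$. This suggests the exponent $\log\beta/\log\eta$. The difficulty comes from long steps taken when $\Delta_k$ is comparable to $D_k$. We show by a packing argument that, in finite dimension, there are only boundedly many of them.

**Theorem 1** *Let $X=\mathbb R^n$ and assume A1 and A2. For every $P>\max\{1,\log\beta/\log\eta\}$ there is $C$, depending only on $n,P,L,R,\alpha_0,\beta,\rho,\eta$, such that $N(\epsilon)\le C\epsilon^{-P}$ for all $\epsilon\in(0,1)$.*

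*Proof* Take $x^*=0$ and consider only indices with $D_k>0$. Since $P>1$ and $\eta^P<\beta$, there is $\xi\in(0,1)$ with
$$1+\frac{\xi}{\rho\delta}\le P,\qquad\Big(\frac\eta{1-\xi}\Big)^P\le\beta. \tag{5}$$
Put $B_k=\max\{R,r_0,\dots,r_k\}$. Call $k$ *exceptional* if
$$t_k>\xi B_k^2/D_k\quad\text{and}\quad\Delta_k>\xi D_k.$$

We first bound the number of exceptional indices. For such an index, (3) gives $\|g_k\|\ge\xi D_k/B_k$, so $w_k\ge\xi^3D_k$. We also have $w_k\le D_k/\rho$. Therefore
$$D_{k+1}\le(1-\rho\delta\xi^3)D_k,\qquad \|g_k\|\le\frac{D_k}{\sqrt{\rho\xi}\,B_k}. \tag{6}$$
Choose an integer $m$ with $(1-\rho\delta\xi^3)^m\le\xi/2$, and select every $m$th exceptional index. If $j<k$ are selected, then $D_k\le\xi D_j/2$.

Let $z_k=x_k/B_k$, a point of the unit ball. Convexity and $f(0)=0$ give $f(B_jz_k)\le(B_j/B_k)\Delta_k\le D_k$. By (6),
$$\frac{\xi D_j}2\le f(x_j)-f(B_jz_k)\le B_j\langle g_j,z_j-z_k\rangle\le\frac{D_j}{\sqrt{\rho\xi}}\|z_j-z_k\|.$$
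So the selected points $z_k$ are at mutual distance at least $\xi\sqrt{\rho\xi}/2$. The number of exceptional indices is thus at most some $J=J(n,\rho,\delta,\xi)$.

Now define $\Psi_k=\max\{t_k,\ \xi B_k^2/D_k\}$. Fix $k\ge1$ and put $\vartheta=D_{k-1}/D_k\ge1$. By (3) and (4),
$$B_k^2\le B_{k-1}^2+t_{k-1}w_{k-1}\le\Psi_{k-1}\Big(\frac{D_{k-1}}\xi+\frac{D_{k-1}-D_k}{\rho\delta}\Big).$$
By (5) and Bernoulli's inequality,
$$\frac{\xi B_k^2}{D_k}\le\Psi_{k-1}\Big[1+\Big(1+\frac\xi{\rho\delta}\Big)(\vartheta-1)\Big]\le\Psi_{k-1}\vartheta^P. \tag{7}$$
Moreover, $t_k\le\Psi_{k-1}/\beta$. If $\Delta_k\le\xi D_k$, then (4) gives $(1-\xi)D_k\le\eta D_{k-1}$, and hence $1/\beta\le\vartheta^P$ by (5).

It follows that $\Psi_kD_k^P\le\Psi_{k-1}D_{k-1}^P$ when $k$ is not exceptional. At an exceptional index the same inequality holds with an extra factor $1/\beta$. Consequently,
$$\xi B_k^2D_k^{P-1}\le\beta^{-J}\max\{\alpha_0D_0^P,\ \xi R^2D_0^{P-1}\}.$$
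Thus $r_k^2\le C\epsilon^{1-P}$ whenever $D_k>\epsilon$, and Lemma 2 completes the proof. □

The packing argument has no dimension-free version. We replace it by a weighted summation along a subsequence of the iterates.

**Theorem 2** *Assume A1 and A2. Let $q\in[\beta,1)$ satisfy*
$$2\rho(q-\eta)\ge q(1-q), \tag{8}$$
*and put $P=\log\beta/\log q$. Then $N(\epsilon)\le C\epsilon^{-P}$ for all $\epsilon\in(0,1)$, where $C$ depends only on $q,L,R,\alpha_0,\beta,\rho,\eta$.*

*Proof* Note that $P\ge1$ and $q>\eta$. Let $\bar t_k=\max_{j\le k}t_j$, and let
$$I=\{k_0<k_1<\cdots\}=\{0\}\cup\{k\ge1:\ w_k>2\Delta_k\ \text{ or }\ t_k>\bar t_{k-1}\}.$$
For $k\notin I$ we have $r_{k+1}\le r_k$ and $\bar t_k=\bar t_{k-1}$. For $k\in I$, either $w_k-2\Delta_k>0$ or $t_k=\bar t_k$, so
$$r_{k+1}^2\le r_k^2+\bar t_k(w_k-2\Delta_k). \tag{9}$$
The weights $\omega_i=\bar t_{k_i}^{\,1/P}$ satisfy $\omega_i\le\omega_{i+1}\le\omega_i/q$.

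Fix $k\ge1$ and let $k_m$ be the largest element of $I$ below $k$. Put $(E_i,R_i)=(D_{k_i},r_{k_i})$ for $0\le i\le m$. Put also $(E_{m+1},R_{m+1})=(D_k,r_k)$ and $E_{-1}=D_0$. Since $\{D_j\}$ is non-increasing and $D_0=\Delta_0$, (4) gives
$$\rho\delta w_{k_i}\le E_i-E_{i+1},\qquad\delta\Delta_{k_i}\ge E_i-\eta E_{i-1}\qquad(0\le i\le m).$$
We insert these inequalities in (9), divide by $\omega_i^{P-1}$ and sum:
$$\delta\sum_{i=0}^m\frac{R_{i+1}^2-R_i^2}{\omega_i^{P-1}}\le\sum_{i=0}^m\omega_i\Big[\frac{E_i-E_{i+1}}\rho-2E_i+2\eta E_{i-1}\Big].$$

Because the weights are non-decreasing, the left side is at least $\delta(r_k^2\omega_m^{1-P}-R^2\omega_0^{1-P})$. On the right, the coefficient of $E_i$ for $1\le i\le m$ is at most
$$\omega_i\Big[\frac{1-q}\rho-2+\frac{2\eta}q\Big],$$
which is non-positive by (8). The terms containing $E_{-1}$ and $E_0$ add up to at most $(2+1/\rho)\omega_0D_0$. Since $\underline t\le\omega_0^P\le\alpha_0$, we obtain
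$$\frac{\delta r_k^2}{\omega_m^{P-1}}+\frac{\omega_mD_k}\rho\le C.$$
If $D_k>\epsilon$, the second term gives $\omega_m\le C/\epsilon$. The first then gives $r_k^2\le C\epsilon^{1-P}$, and Lemma 2 applies. □

## 4 Worst-case complexity analysis: lower bounds

Our examples are defined on $X=U\times\mathbb R$, with $U$ a Hilbert space, and have the form
$$f(u,y)=\varphi(u)+H(y),\qquad H(y)=\begin{cases}\lambda y^2/2,&|y|\le Y,\\ \lambda Y(|y|-Y/2),&|y|>Y.\end{cases} \tag{10}$$
Here $\varphi$ is convex, has a Lipschitz gradient and attains the minimum value $0$. We always choose $\lambda$ so that $\lambda\alpha_0$ belongs to
$$G=\{\beta^{j+1/2}:j\in\mathbb Z\}.$$
Then $\lambda t\in G$ for every trial step $t$. We also fix $\zeta\in(0,1/4]$.

The first lemma shows that the variable $y$ keeps the steps short on average, once it contributes enough to the gradient.

**Lemma 3** *Apply Algorithm 1 to (10), and write $x_k=(u_k,y_k)$. For some $K$, put $F=\varphi(u_K)$, $\mu=\|\nabla\varphi(u_K)\|>0$ and $V=\sum_{k\ge K}\nu_k$. Suppose that*

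1. *$\nabla\varphi(u_K-T\nabla\varphi(u_K))=\nabla\varphi(u_K)$ for $0\le T\le\zeta F/\mu^2$;*
2. *$\lambda|y_K|=\mu$ and $4\mu^2\le\zeta\beta\lambda F$;*
3. *$f(x_K)+V<\lambda Y^2/2$.*

*Then, with $c$ depending only on $\beta,\rho,\zeta$,*
$$f(x_k)\ge\frac F2\qquad\text{for }\ K\le k\le K+\frac{c\lambda F^2}{\mu^2(F+V)}.$$

*Proof* For $k\ge K$ we have $H(y_k)\le f(x_k)\le f(x_K)+V$, so $|y_k|<Y$.

Put $T_k=\sum_{i=K}^{k-1}t_i$ and $T^*=\zeta F/(2\mu^2)$. Let $K'$ be the first index with $T_{K'}>T^*$. For $K\le k<K'$, condition 1 gives $u_k=u_K-T_k\nabla\varphi(u_K)$ and $\varphi(u_k)=F-T_k\mu^2\ge F/2$. It remains to bound $K'-K$ from below.

For these $k$, put $\tau_k=\lambda t_k$ and $z_k=\lambda|y_k|/\mu$. Then
$$z_K=1,\qquad z_{k+1}=|1-\tau_k|z_k,\qquad\|g_k\|^2=\mu^2(1+z_k^2).$$

We first show that $z_k$ stays away from zero. Consider a trial step $t$ with $\tau=\lambda t\le2/\beta$. Condition 2 gives $t\le T^*$, so the first component of the trial point lies on the segment in condition 1. Since $H(y)\le\lambda y^2/2$ for all $y$,
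$$f(x_k-tg_k)-f(x_k)\le-t\mu^2\,[1+z_k^2(1-\tau/2)].$$
Such a trial satisfies (2) if $z_k\le\bar z:=\sqrt{\beta(1-\rho)}$. Hence, if $z_k\le\bar z$ and $\tau_k<2$, no trial was rejected at iteration $k$. That is,
$$z_k\le\bar z\ \text{ and }\ \tau_k<2\quad\Longrightarrow\quad\tau_{k-1}=\beta\tau_k. \tag{11}$$

Suppose that $z_k\le\bar z$, and let $i\in[K,k)$ be the last index with $z_i>\bar z$. By (11), the indices $j\in[i,k)$ with $\tau_j<2$ form a possibly empty interval starting at $i$, on which $\tau_j$ increases strictly. At all other indices, $|1-\tau_j|\ge1$. Therefore, for all $K\le k<K'$,
$$z_k\ge\underline z:=\bar z\prod_{\tau\in G,\ \tau<2}|1-\tau|.$$
The product is positive, because $1\notin G$ and the elements of $G$ below $2$ are summable.

We can now bound the steps. By (2), the convexity of $\varphi$ and $|y_k|,|y_{k+1}|<Y$,
$$\nu_k\ge f(x_{k+1})-f(x_k)\ge\frac{\tau_k\mu^2}\lambda\,[z_k^2(\tau_k/2-1)-1].$$
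If $\tau_k\ge4+4/\underline z^2$, the bracket is at least $\underline z^2\tau_k/4$. In all cases, then, $\tau_k\le C(1+\sqrt{\lambda\nu_k}/\mu)$. Summing over the $M=K'-K$ indices and using the Cauchy–Schwarz inequality, we get
$$\frac{\zeta\lambda F}{2\mu^2}<C\Big(M+\frac{\sqrt{\lambda MV}}\mu\Big).$$
One of the two terms on the right exceeds half of the left side. In either case, $M>c\lambda F^2/(\mu^2(F+V))$. □

To use Lemma 3, we must lead the algorithm to a point where $\mu$ is very small relative to $F$. The following sequences describe the route.

**Definition 2** An *escape orbit* in $U$ consists of points $v_*,v_0,v_1,\dots$ and numbers $e_j>0$ such that, with $s_j=v_{j+1}-v_j$,
$$\langle s_j,v-v_j\rangle\ge e_j\quad\text{for all } j\ge0\text{ and all } v\in\{v_*\}\cup\{v_k:k\ne j\}, \tag{12}$$
and $\sum_j\beta^j\|s_j\|^2/e_j<\infty$. With the orbit we associate
$$\hat t_j=\alpha_0\beta^{-j},\qquad F_j=(1-2\zeta)e_j/\hat t_j,\qquad W_j=\|s_j\|^2/\hat t_j .$$

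Taking $v=v_{j+1}$ in (12) shows that $F_j\le W_j$. The summability condition gives $\beta^jW_j/F_j\to0$.

**Lemma 4** *Consider an escape orbit with $F_j\to0$ and $F_k\le CF_j$ for $j\le k$. Suppose there is $A>0$ such that the rule for $\nu_k$ guarantees, for each $k\ge1$,*
$$\Delta_0\ge A,\quad\Delta_j\ge F_j\ \ (1\le j\le k)\quad\Longrightarrow\quad D_k\ge F_{k+1}+(\rho+\zeta)W_k. \tag{13}$$
*Then there are a function $f$ of the form (10) and a convergent sequence of starting points $x_0^K$ with the following properties for all large $K$. The run from $x_0^K$ satisfies $F_k\le\Delta_k\le2F_k$ for $1\le k\le K$. If moreover $V_K:=\sum_{k\ge K}\nu_k\le1$ in this run, then*
$$\Delta_k\ge cF_K\qquad\text{for }\ 0\le k\le\frac{c\,\beta^{-K}F_K^2}{W_K(F_K+V_K)}. \tag{14}$$

*Proof* *The function.* Define
$$\psi(\theta)=\begin{cases}0,&\theta\le-1-\zeta,\\ (\theta+1+\zeta)^2/(4\zeta),&|\theta+1|\le\zeta,\\ 1+\theta,&\theta\ge-1+\zeta,\end{cases}\qquad\varphi(u)=\sum_{j\ge0}F_j\,\psi\Big(-\frac{\langle s_j,u-v_j\rangle}{(1-2\zeta)e_j}\Big).$$
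The $j$th term is convex and non-negative. It vanishes, together with its gradient, wherever $\langle s_j,u-v_j\rangle\ge(1-\zeta)e_j$, and in particular at $v_*$. Its gradient has Lipschitz constant
$$\frac{\beta^j\|s_j\|^2}{2\zeta(1-2\zeta)\alpha_0e_j}.$$
These constants are summable. So $\varphi$ is finite and convex, has a Lipschitz gradient, and satisfies $\min\varphi=\varphi(v_*)=0$.

By (12), all terms with $j\ne k$ vanish on the segment $\{v_k+\vartheta s_k:0\le\vartheta\le\zeta\}$. Hence
$$\varphi(v_k)=F_k,\qquad\nabla\varphi(v_k)=-s_k/\hat t_k. \tag{15}$$
Choose $\lambda$ and $Y$ with
$$\lambda\alpha_0\in G,\qquad\lambda\alpha_0\ge3/(1-\rho),\qquad\lambda Y^2\ge\max\{4,\ A,\ F_1+W_0\}.$$
This defines $f$, independently of $K$.

*The starting point.* Put $\mu=\|\nabla\varphi(v_K)\|$, so that $\mu^2=\beta^KW_K/\alpha_0=o(F_K)$. Define $y_K,\dots,y_0$ backwards by
$$y_K=\mu/\lambda,\qquad y_{k+1}=(1-\lambda\hat t_k)y_k\ \ (1\le k<K),\qquad y_0=\lambda\alpha_0Y+y_1,$$
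and put $x_0^K=(v_0,y_0)$. Since $\lambda\hat t_k\ge3$, we have $|y_k|\le\mu/\lambda$ for $1\le k\le K$. In particular, the points $x_0^K$ converge. For large $K$,
$$|y_k|\le Y/2,\qquad2\mu^2/\lambda\le\zeta F_k\qquad(1\le k\le K). \tag{16}$$

*The first $K$ iterations.* We show by induction that the first trial is accepted at each iteration $k<K$. By (15), this gives $t_k=\hat t_k$ and $x_{k+1}=(v_{k+1},y_{k+1})$.

For $k=0$ we have $H'(y_0)=\lambda Y$ and $\Delta_0\ge H(y_0)\ge(\lambda\alpha_0-1)\lambda Y^2\ge A$. Moreover,
$$\Delta_0-\rho\alpha_0\|g_0\|^2\ge\big((1-\rho)\lambda\alpha_0-1\big)\lambda Y^2-W_0\ge\lambda Y^2+F_1\ge f(v_1,y_1).$$
So the first trial is accepted.

Let $1\le k<K$ and $\tau=\lambda\hat t_k$. Since $\tau\le(\tau-1)^2$, we have $\tau\lambda y_k^2\le\lambda y_{k+1}^2\le\mu^2/\lambda$. By (16),
$$f(v_{k+1},y_{k+1})+\rho\hat t_k\|g_k\|^2=F_{k+1}+\tfrac\lambda2y_{k+1}^2+\rho(W_k+\tau\lambda y_k^2)\le F_{k+1}+(\rho+\zeta)W_k.$$
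The induction hypothesis gives $\Delta_j\ge F_j$ for $j\le k$, so the right side is at most $D_k$ by (13). This completes the induction. Together with (16), it shows that $F_k\le\Delta_k\le2F_k$ for $1\le k\le K$.

*The later iterations.* We check the conditions of Lemma 3. For $0\le T\le\zeta F_K/\mu^2$, the point $v_K-T\nabla\varphi(v_K)$ equals $v_K+\vartheta s_K$ with $\vartheta\le\zeta F_K/W_K\le\zeta$. Only the $K$th term of $\varphi$ is active there. Its argument is $-T\mu^2/F_K\ge-\zeta$, where $\psi'=1$. This proves condition 1.

Condition 2 holds for large $K$ because $\mu^2=o(F_K)$. Condition 3 holds for large $K$ because $2F_K+V_K<2\le\lambda Y^2/2$. Now (14) follows from Lemma 3 and from $\Delta_k\ge F_k\ge F_K/C$ for $k\le K$. □

An escape orbit with any geometric rate of growth exists already in the plane. It bounces between the two sides of a slightly curved wedge, leaving each side along the inner normal.

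**Lemma 5** *For each $a>1$ there is an escape orbit in $\mathbb R^2$ with $\|s_j\|^2\asymp a^{2j}$ and $e_j\asymp a^{2j}(j+1)^{-3}$.*

*Proof* Put $m=\sqrt{(a-1)/(a+1)}$. For real $i\ge-1/2$, let
$$m_i=m+\frac{1-m}{8(i+1)^2}.$$
These numbers lie in $(0,1)$ and decrease strictly. Starting from $h_0=1$ and $\ell_0=0$, define for $k\ge0$
$$h_{k+1}=\frac{1+m_km_{k+1/2}}{1-m_km_{k+1/2}}\,h_k,\qquad\ell_{k+1}=\ell_k+m_k(h_k+h_{k+1}).$$
Put also $h_{-1}=0$ and $\ell_{-1}=-1/m_{-1/2}$. Then
$$h_{k+1}-h_k=m_{k+1/2}(\ell_{k+1}-\ell_k)\qquad(k\ge-1). \tag{17}$$
Since $h_{k+1}/h_k=a+\mathcal O(k^{-2})$, we have $h_k\asymp a^k$ for $k\ge0$ and $\ell_{k+1}-\ell_k\asymp a^k$ for $k\ge-1$.

Let $v_k=(\ell_k,(-1)^kh_k)$ and $v_*=v_{-1}$. For $j\ge0$,
$$s_j=(h_j+h_{j+1})\,(m_j,\,-(-1)^j),$$
so $\|s_j\|^2\asymp a^{2j}$. For $k\ge-1$ with $k\ne j$, identity (17) gives
$$\frac{\langle s_j,v_k-v_j\rangle}{h_j+h_{j+1}}\ge m_j(\ell_k-\ell_j)-(h_k-h_j)=\sum_{i=\min\{j,k\}}^{\max\{j,k\}-1}|m_j-m_{i+1/2}|\,(\ell_{i+1}-\ell_i).$$
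The sum contains the term $i=j$ or the term $i=j-1$. Each of these is at least $ca^j(j+1)^{-3}$. Thus (12) holds with $e_j=ca^{2j}(j+1)^{-3}$. The summability condition follows from $\sum_j\beta^j(j+1)^3<\infty$. □

**Theorem 3** *Assume A2', with arbitrary $\alpha_0>0$ and $\beta,\rho\in(0,1)$.*

*(a) There are $L,R,c>0$ such that, for every small $\epsilon$, some pair $(f,x_0)$ on $\mathbb R^2$ satisfies A1 and $N(\epsilon)\ge c/\epsilon$.*

*(b) Let $\eta>\beta$ and $p=\log\beta/\log\eta$. There are a convex function $f:\mathbb R^3\to\mathbb R$, with Lipschitz gradient and a minimizer, and a bounded set $S$ such that, for every small $\epsilon$, some $x_0\in S$ gives*
$$N(\epsilon)\ge c\,\epsilon^{-p}\big(\log\epsilon^{-1}\big)^{-3p-6}.$$

*Proof* Take $\zeta=1/4$.

(a) In (10), take $U=\mathbb R$, $\varphi=4\epsilon\psi$, $\lambda=\sqrt\beta/\alpha_0$ and $Y=1$. Start from $x_0=(0,4\epsilon/\lambda)$. The point $(-2,0)$ is a minimizer, so A1 holds with $L,R$ independent of $\epsilon\le1$. For small $\epsilon$, Lemma 3 applies with $K=0$ and $F=\mu=4\epsilon$, since $V=\mathcal O(\epsilon)$ by (4). It gives $f(x_k)\ge2\epsilon$ for $k\le c/\epsilon$.

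(b) Use Lemma 5 with $a^2=\eta/\beta$. Then
$$W_j\asymp\eta^j,\qquad F_j\asymp\eta^j(j+1)^{-3}.$$
Since $1\le Q_k\le1/\delta$, rule (1) gives
$$\delta\sum_{j=0}^k\eta^{k-j}\Delta_j\le D_k\le\sum_{j=0}^k\eta^{k-j}\Delta_j. \tag{18}$$
In particular $D_k\ge\delta\eta^k\Delta_0$, so (13) holds when $A$ is large.

In the run from $x_0^K$ provided by Lemma 4, $\Delta_0$ is bounded independently of $K$, and $\Delta_j\le2F_j$ for $1\le j\le K$. So (18) gives $D_K\le C\eta^K$, and (4) gives $V_K\le C\eta^K$. By (14),
$$\Delta_k\ge c_1\eta^KK^{-3}\qquad\text{for }\ k\le c_1\beta^{-K}K^{-6},$$
with a constant $c_1>0$. Let $K$ be the largest integer with $c_1\eta^KK^{-3}>\epsilon$. Then $K=\mathcal O(\log\epsilon^{-1})$ and $\eta^K\le C\epsilon K^3$. The result follows from $\beta^{-K}=(\eta^K)^{-p}$. □

In infinite dimension, every step can use a new direction. The function values can then stay comparable to $D_k$, which slows the decay of the reference value.

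**Theorem 4** *Assume A2', and let $q\in(\max\{\beta,\eta\},1)$ satisfy*
$$\rho(1+q/\beta)(q-\eta)<q(1-q). \tag{19}$$
*There are a convex function on $\ell^2$, with Lipschitz gradient and a minimizer, and a bounded set $S$ such that, for every small $\epsilon$, some $x_0\in S$ gives $N(\epsilon)\ge c\,\epsilon^{-\log\beta/\log q}$.*

*Proof* Nonzero, mutually orthogonal vectors $v_j$ satisfy (12) with $v_*=0$ and $e_j=\|v_j\|^2$. Choose them in $U=\ell^2$ with $\|v_j\|^2=(q/\beta)^j$. They form an escape orbit with
$$F_j=(1-2\zeta)q^j/\alpha_0,\qquad W_j=(1+q/\beta)q^j/\alpha_0 .$$
Take $A=F_0q/(q-\eta)$. Under the premise of (13), inequality (18) gives
$$D_k-F_{k+1}\ge\frac{\delta q}{q-\eta}F_k-qF_k=\frac{q(1-q)}{q-\eta}F_k.$$
By (19), this is at least $(\rho+\zeta)W_k$ if $\zeta$ is small enough. So Lemma 4 applies.

Since $q>\eta$, (18) and (4) give $V_K\le Cq^K$. By (14), $\Delta_k\ge c_1q^K$ for $k\le c_1\beta^{-K}$. It remains to take the largest $K$ with $c_1q^K>\epsilon$ and to identify $\ell^2\times\mathbb R$ with $\ell^2$. □

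We can now state the main result. Define
$$q_-=\min\{q\in[\beta,1):\ \rho(1+q/\beta)(q-\eta)\ge q(1-q)\},$$
$$q_+=\min\{q\in[\beta,1):\ 2\rho(q-\eta)\ge q(1-q)\}.$$

**Theorem 5** *Consider Algorithm 1 with the Zhang–Hager rule A2', for any $\alpha_0>0$, $\beta,\rho\in(0,1)$ and $\eta\in[0,1)$. Then*
$$p(\mathbb R^n)=\max\Big\{1,\frac{\log\beta}{\log\eta}\Big\}\quad(n\ge3),\qquad\frac{\log\beta}{\log q_-}\le p(\ell^2)\le\frac{\log\beta}{\log q_+}.$$
*Moreover, a bound $N(\epsilon)\le C/\epsilon$ under A1, with $C$ depending only on $L,R,\alpha_0,\beta,\rho,\eta$, holds for all $L$, $R$ and $X$ if and only if*
$$2\rho(\beta-\eta)\ge\beta(1-\beta). \tag{20}$$

*Proof* The formula for $p(\mathbb R^n)$ follows from Theorems 1 and 3, after adding variables on which $f$ does not depend. The upper bound on $p(\ell^2)$ is Theorem 2.

If $q_-=\beta$, the lower bound on $p(\ell^2)$ is Theorem 3(a). Otherwise, note that $q_->\eta$ and that every $q\in(\max\{\beta,\eta\},q_-)$ satisfies (19). The lower bound follows from Theorem 4 by letting $q\uparrow q_-$.

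At $q=\beta$, the inequalities defining $q_-$ and $q_+$ both reduce to (20). If (20) holds, Theorem 2 applies with $P=1$. If it fails, then $q_->\beta$ and $p(\ell^2)>1$. □

**Remark 3** For $\rho=1/2$, condition (20) reads $\eta\le\beta^2$. So for $\beta^2<\eta\le\beta$, the exponent is one in each fixed dimension $n\ge3$ but exceeds one in $\ell^2$. Table 1 evaluates the formulas of Theorem 5.

**Table 1** Complexity exponents for $\beta=\rho=1/2$

| $\eta$ | $p(\mathbb R^n)$, $n\ge3$ | $p(\ell^2)$ |
|---|---|---|
| $0\le\eta\le0.25$ | 1 | 1 |
| $0.5$ | 1 | between 1.81 and 2 |
| $0.85$ | $\approx4.265$ | between 7.24 and 8.54 |

## 5 Worst-case complexity analysis: summable terms

Theorem 2 of [5] assumes only that $\{\nu_k\}$ is summable. Under this assumption alone, the loss can be larger than any power of $\epsilon^{-1}$. In this section we put $\bar V=\Delta_0+\sum_k\nu_k$. Summing (2) gives
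$$\Delta_k\le\bar V,\qquad\rho\sum_kw_k\le\bar V. \tag{21}$$

**Theorem 6** *Let $\nu_k=\nu_0(k+1)^{-\gamma}$, with $\nu_0>0$ and $\gamma>1$. Then $p(\mathbb R^3)=\infty$. On $\ell^2$, for all sufficiently large $L$ and $R$, the supremum of $N(\epsilon)$ under A1 is $\exp(\Theta(\epsilon^{-1/\gamma}))$ as $\epsilon\to0$.*

*Proof* For the lower bounds, take $\zeta=1/4$ and note that $D_k\ge\nu_k$.

Choose orthogonal vectors with $\|v_j\|^2=\sigma\beta^{-j}(j+1)^{-\gamma}$. Then $F_j\asymp W_j\asymp\sigma(j+1)^{-\gamma}$, so (13) holds for small $\sigma>0$. Since $V_K\asymp K^{1-\gamma}$, (14) gives $\Delta_k\ge cK^{-\gamma}$ for $k\le c\beta^{-K}/K$. This proves the lower bound on $\ell^2$.

Next, fix $q\in(\beta,1)$ and take the orbit of Lemma 5 with $a^2=q/\beta$. After scaling it by a small factor, (13) holds. By (14), $\Delta_k\ge cq^KK^{-3}$ for $k\le c(q/\beta)^KK^{-6}$. Thus $p(\mathbb R^3)\ge\log\beta/\log q-1$, which tends to infinity as $q\to1$.

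For the upper bound, put $K=\lceil\epsilon^{-1/\gamma}\rceil$ and $N=N(\epsilon)$. By (3) and (21),
$$r_k^2\le R^2+\alpha_0\beta^{-K}\bar V/\rho\qquad(k\le K).$$
For $K\le k<N-1$ we have
$$r_{k+1}\le r_k+\frac{w_k}{\|g_k\|}\le r_k\Big(1+\frac{w_k}{\Delta_k}\Big),\qquad\frac{\rho w_k}{\Delta_k}\le\log\frac{\Delta_k}{\Delta_{k+1}}+\frac{\nu_k}\epsilon.$$
Hence, for $K\le k<N$,
$$r_k\le r_K\exp\Big(\frac1\rho\Big[\log\frac{\bar V}\epsilon+\frac1\epsilon\sum_{j\ge K}\nu_j\Big]\Big).$$
So $r_k\le B:=\exp(C\epsilon^{-1/\gamma})$ for all $k<N$. Then $w_k\ge\underline t\epsilon^2/B^2$ for these $k$, and (21) gives $N\le\bar VB^2/(\rho\underline t\epsilon^2)$. □

The order $\epsilon^{-1}$ can be recovered without capping the steps. The safeguard below combines the two classical arguments recalled in the Introduction, and it uses only function values that the line search already computes.

**Theorem 7** *Assume A1 and $\sum_k\nu_k<\infty$, and fix $\bar\alpha>0$. Modify Step 1 so that a trial $t>\bar\alpha$ is accepted only if it satisfies both (2) and*
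$$f(x_k-tg_k)\le f(x_k)-\tfrac t2\|g_k\|^2.$$
*Then*
$$N(\epsilon)\le1+\frac{R^2+\bar\alpha\bar V/\rho}{2\min\{\underline t,\beta\bar\alpha\}}\,\epsilon^{-1}.$$

*Proof* As in Lemma 1, $t_k\ge\min\{\underline t,\beta\bar\alpha\}$. Inequalities (3) and (21) remain valid.

If $t_k>\bar\alpha$, then $w_k\le2(\Delta_k-\Delta_{k+1})$, so $r_{k+1}^2\le r_k^2-2t_k\Delta_{k+1}$. Otherwise, $r_{k+1}^2\le r_k^2-2t_k\Delta_k+\bar\alpha w_k$. Summing over the indices $k$ with $k+1<N(\epsilon)$ and using (21) gives the bound. □

## 6 Conclusion

For the gradient method with uncapped expanding trial steps, non-monotonicity can change the order of the worst-case complexity on smooth convex functions. With the Zhang–Hager rule in fixed dimension $n\ge3$, the exponent is $\max\{1,\log\beta/\log\eta\}$. It exceeds one exactly when the steps can grow faster than the reference value forgets the past. Without a restriction on the dimension, (20) is the exact condition for an $\mathcal O(\epsilon^{-1})$ bound.

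Several questions remain open. When (20) fails, we have bracketed the dimension-free exponent but not determined it. We have not settled dimensions one and two in general, nor treated the maximum rule of [7]. Finally, the starting points in our lower bounds are carefully chosen for each $\epsilon$, so the results do not describe the behavior from typical starting points.
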